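# THE GROWTH FACTOR OF THE NONLINEAR IMPLICIT QR ALGORITHM

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $f:R^n\to R^n$ be a continuously differentiable mapping with Jacobian matrix $A(x)$. We seek a solution of

$$f(x)=0$$

and measure progress by $F(x)=\frac12\|f(x)\|^2$. In [7], Lukšan and Spedicato obtained a globally convergent ABS method by adding a steepest descent step and a line search to the implicit QR algorithm. One cycle of their method reads as follows, where $0<\beta<1$ and $0<\gamma<1/2$.

**Algorithm 1**

1. Start with $y_1=x_1$, $H_1=I$ and $k=1$.

2. Evaluate $f_k=f(y_k)$ and $A_k=A(y_k)$.

3. If $k=1$, take $z_1=A_1^Tf_1$. If $k>1$, take any $z_k$ with $z_k^TH_kA_k^Tf_k\ne0$, and return $x_2=y_k$ if there is none. Put $p_k=H_k^Tz_k$ and $v_k=A_kp_k$.

4. Put $\alpha_k=v_k^Tf_k/v_k^Tv_k$, truncated in modulus at a level proportional to a large parameter $\Delta$. Let $\lambda_k$ be the first of the numbers $\alpha_k,\beta\alpha_k,\beta^2\alpha_k,\dots$ for which
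$$F(y_k-\lambda_kp_k)-F(y_k)\le-\gamma\lambda_kv_k^Tf_k.\tag{1}$$

5. Put $y_{k+1}=y_k-\lambda_kp_k$. If $k=n$, return $x_2=y_{n+1}$.

6. Put $H_{k+1}=H_k-H_kA_k^Tv_kp_k^T/v_k^Tv_k$ and repeat from 2 with $k+1$ in place of $k$.

Norms are Euclidean or spectral unless stated otherwise. The letters $c,C$ denote positive absolute constants whose values may change. Let $0<\|f(x_1)\|\le\overline F$. As in [7], we assume the following.

A1: $\|A(x)\|\le\overline A$ for all $x$.

A2: $\|A(y)-A(x)\|\le\overline L\|y-x\|$ for all $x,y$.

A3: $\|A^{-1}(x)\|\le1/\underline A$ whenever $\|f(x)\|\le\overline F$.

We write
$$\kappa=\overline A/\underline A,\qquad h=\overline L\,\overline F/\underline A^2 .$$

In [7], it is shown that a cycle cannot break down, and a convergence factor independent of $n$ is derived from the first minor iteration. We ask how far the first of these results can be made quantitative. The natural measure is the *growth factor*
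$$g=\max_k\|A_kH_k^TA_1^{-1}\|.$$
It differs from $\max_k\|H_k\|$ by a factor of at most $\kappa$. It also measures how close the search vectors come to linear dependence. Indeed, if a cycle has $n$ steps and $P$ has columns $p_k/\|p_k\|$, then $H_k^T=P\,\mathrm{diag}(0,I_{n-k+1})P^{-1}$ (see Section 2). Hence
$$\max_k\|H_k\|\le\mathrm{cond}\,P\le2n\max_k\|H_k\|.$$
For a linear system $g=1$, so one might expect a bound depending only on $h$ and $\kappa$. We show that there is not even a bound polynomial in $n$, however small the fixed number $h$ is.

Let $\Gamma(n,h)$ be the supremum of $g$ over all systems satisfying A1–A3 with the given $n$ and $h$, all admissible $z_k$ and all $\Delta$. Put
$$N=\frac n{1+h^2},\qquad\Lambda=\ln(2+N).$$
Theorems 1 and 2 show that for every $\theta>0$ there is $C_\theta$ such that, whenever $N\ge C_\theta$,
$$\Big(\frac2{\pi^2}-\theta\Big)h^2\Lambda^2-C_\theta\ \le\ \ln\Gamma(n,h)\ \le\ \Big(\frac2{\pi^2}+\theta\Big)\frac{h^2\Lambda^2}{\max(1-h,2\gamma)}+C_\theta .\tag2$$
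This has three consequences for fixed $\gamma$ and $n\to\infty$.

- For fixed $h>0$, the worst growth factor is $n^{\Theta(\ln n)}$. This order already occurs with $\kappa\le3$, with the standard choice $z_k=e_k$ for $k>1$, and without backtracking.
- The worst growth factor stays bounded if and only if $h\ln n$ stays bounded.
- If $h\to0$ and $h\ln n\to\infty$, then $\ln\Gamma(n,h)\sim(2/\pi^2)h^2\ln^2n$.

The growth affects the iterates. For fixed $h$ and large $n$, a perturbation of $f$ of size $\exp(-ch^2\ln^2n)$ can turn an almost exact cycle into one that fails to halve the residual (Theorem 3).

It is also remarked in [7] that for $k>1$ one may replace (1) by simple decrease of $F$. We show that, for $\gamma\le1/12$, this permits $\max_k\|H_k\|\ge2^{n-4}$ with $h$ and $\kappa$ bounded by absolute constants (Theorem 4). In all our examples, $\Delta$ is taken so large that no truncation occurs.

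The local convergence theorems for nonlinear ABS methods in [1] and [4] concern a sufficiently small neighbourhood of a solution of a given system; see [5] for a survey. In [6], Gram–Schmidt orthogonalization with inexact inner products is studied under tolerances that keep the basis well conditioned. The usual argument for variable metrics multiplies the successive changes of the metric, as in [3]. Here it gives only $\ln g\le h\sqrt{n/(2\gamma)}$. We know of no better earlier upper bound and of no earlier lower bound.

Our proofs use the point deletion argument of Young [9] and the logarithmic growth of the triangular part of the matrix $(1/(j-l))$. The constant $1/\pi$ for triangular truncation of matrices was found in [2]. Triangular truncation was applied to the SOR method in [8].

## 2 An upper bound

Rescaling $x$ and $f$ changes neither $g$ nor $h$, so we assume $\underline A=\overline L=1$ in this section. Step 6 can be written as
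$$H_{k+1}^T=\Pi_kH_k^T,\qquad\Pi_k=I-\frac{p_kv_k^TA_k}{v_k^Tv_k}.$$
Let $\mathcal S_k$ be the range of $H_k^T$. Since $p_k\in\mathcal S_k$, we have
$$\mathcal S_{k+1}=\{p\in\mathcal S_k:\ v_k^TA_kp=0\}.\tag3$$
On $\mathcal S_k$, the matrix $\Pi_k$ is the projector onto $\mathcal S_{k+1}$ that is orthogonal for the norm $\|A_k\cdot\|$. Its kernel $\mathcal N_k\subset\mathcal S_k$ is spanned by $p_k$ and contains the step $s_k=y_{k+1}-y_k$. By induction, $H_k^T$ is the projector onto $\mathcal S_k$ along $p_1,\dots,p_{k-1}$. We put
$$\delta(i,k)=\sum_{i\le j<k}\|A_js_j\|^2,\qquad\ell(m)=4+\frac1\pi\ln m .$$

**Lemma 1.** *Let $X_0=0,X_1,\dots,X_m$ and $Y_0,\dots,Y_m$ lie in two normed spaces with a bilinear pairing satisfying $|\langle X,Y\rangle|\le\|X\|\|Y\|$. Let $a_1,\dots,a_m$ and $b_1,\dots,b_m$ be nonnegative numbers with sums $a$ and $b$. Suppose that for all $j<k$,*
$$\|X_k-X_j\|^2\le\sum_{j<i\le k}a_i,\qquad\|Y_k-Y_j\|^2\le\sum_{j<i\le k}b_i.$$
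*Put $\Sigma=\sum_{k=0}^{m-1}\langle X_k,Y_{k+1}-Y_k\rangle$. Then*

*(i) $|\Sigma|\le\pi\ell(m)\sqrt{ab}$;*

*(ii) $|\Sigma|\le\ell(m)\sqrt{ab}$ if the pairing is the inner product of a Euclidean space.*

**Proof.** (i) This is the argument of [9]. Deleting an interior index $j$ with neighbours $i<j<k$ changes the sum by $\langle X_j-X_i,Y_k-Y_j\rangle$. When $r$ interior indices remain, the moduli of these $r$ numbers add up to at most $\sqrt{ab}$, by the Cauchy–Schwarz inequality. Hence some deletion costs at most $\sqrt{ab}/r$. After all deletions the sum is zero, so $|\Sigma|\le(1+\ln m)\sqrt{ab}$.

(ii) By translation, approximation and scaling, we may assume that $Y_0=0$, that all $a_i,b_i$ are positive, and that $a=b=1$. Put $\tau_i=a_i+b_i$ for $i\le m$, put $\tau_{m+1}=2$, and let $t_k=\tau_1+\dots+\tau_k$. Thus $t_0=0$, $t_m=2$ and $t_{m+1}=4$.

Let $Z(t)=(X(t),Y(t))$ be the continuous function that is linear on each cell $[t_{i-1},t_i]$, vanishes outside $(0,4)$, and satisfies $Z(t_k)=(X_k,Y_k)$ for $k\le m$. The inequality
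$$\|Z(t)-Z(s)\|^2\le|t-s|$$
holds at the nodes. It extends to points in different cells by convexity in each variable. Inside the $i$-th cell it follows from $\|Z'\|^2\le1/\tau_i$.

Direct integration gives
$$\int\langle X,Y'\rangle\,dt=\Sigma+\frac12\sum_{k=0}^{m-1}\langle X_{k+1}-X_k,Y_{k+1}-Y_k\rangle-\frac12\langle X_m,Y_m\rangle,$$
so this integral differs from $\Sigma$ by at most $1$. Let $\hat Z(u)=\int Z(t)e^{-iut}dt$. Plancherel's theorem and the identity $\int|e^{iut}-1|^2t^{-2}dt=2\pi|u|$ give the classical estimate
$$\Big|\int\langle X,Y'\rangle\,dt\Big|\le\frac1{4\pi}\int|u|\,\|\hat Z(u)\|^2du=\frac1{4\pi}\iint\frac{\|Z(t)-Z(s)\|^2}{(t-s)^2}\,ds\,dt .$$

We split the double integral into three parts. Pairs with one point outside $[0,4]$ contribute
$$2\int_0^4\|Z(t)\|^2\Big(\frac1t+\frac1{4-t}\Big)dt\le16.$$
Pairs in the same cell contribute at most $\sum\tau_i=4$. By concavity of the logarithm, the remaining pairs contribute at most
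$$2\sum_{i=1}^m\int_{t_{i-1}}^{t_i}\ln\frac4{t_i-s}\,ds=2\sum_{i=1}^m\tau_i\Big(1+\ln\frac4{\tau_i}\Big)\le4+4\ln(2m).$$
Therefore $|\Sigma|\le1+(27+4\ln m)/(4\pi)\le\ell(m)$. □

The next lemma treats a short part of the cycle. Its hypothesis does not restrict the last step $s_{k-1}$.

**Lemma 2.** *Let $i<k\le i+m$, $\ell=\ell(m)$ and $0<\varepsilon\le1/200$. Suppose that $\ell^2\delta(i,k-1)\le\varepsilon^2$. Then every $w\in\mathcal S_i$ satisfies*
$$\|A_k\Pi_{k-1}\cdots\Pi_iw\|\le\exp\big(2\varepsilon^2+C\varepsilon^3+2\sqrt{\delta(i,k)}\big)\|A_iw\|.$$

**Proof.** Let $\rho_k$ be the least nonnegative number such that
$$\Big\|A_i\sum_{j=i}^{k-1}d_j\Big\|^2\le\rho_k^2\sum_{j=i}^{k-1}\|A_jd_j\|^2\qquad\text{for all }d_j\in\mathcal N_j.$$
Then $\rho_i=0$ and $\rho_{k-1}\le\rho_k$. Together with the lemma, we prove by induction on $k$ that
$$\rho_k^2\le(1-32\varepsilon)^{-1}\le2.\tag4$$
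We may therefore assume $\rho_{k-1}\le2$.

Put $B_j=A_jA_i^{-1}$ and $X_j=B_j^TB_j-I$ for $i\le j<k$, and put $X_k=X_{k-1}$. For $i\le j\le l<k$, A2 and A3 give
$$\|B_l-B_j\|\le\|y_l-y_j\|\le\|A_i(y_l-y_j)\|\le\rho_{k-1}\sqrt{\delta(j,l)}.$$
Hence $\|B_j\|\le1+\varepsilon$ and $\|X_l-X_j\|\le2(1+\varepsilon)\rho_{k-1}\sqrt{\delta(j,l)}$. Since $X_i=0$, the matrices $X_j$ satisfy the hypothesis of Lemma 1 with
$$\ell\sqrt a\le\mu:=2(1+\varepsilon)\rho_{k-1}\varepsilon\le5\varepsilon .$$

Define $w_i=w$ and $w_{j+1}=\Pi_jw_j$, and put
$$u_j=A_iw_j,\qquad\sigma_j=\|A_j(w_j-w_{j+1})\|,\qquad\sigma^2=\sum_{j=i}^{k-1}\sigma_j^2.$$
By orthogonality, $\sigma_j^2=\|A_jw_j\|^2-\|A_jw_{j+1}\|^2$. Summing these equalities, we obtain
$$\|u_k\|^2-\|u_i\|^2+\sigma^2=-\sum_{j=i}^{k-1}\mathrm{tr}\,X_j(u_{j+1}u_{j+1}^T-u_ju_j^T).\tag5$$

Since $w_j-w_{j+1}\in\mathcal N_j$, we have $\|u_l-u_j\|^2\le\rho_k^2\sum_{j\le r<l}\sigma_r^2$. Let $\bar u$ be either $u_i$ or $u_k$, and put $W_j=(u_j-\bar u)(u_j-\bar u)^T$. The nuclear norm of $W_l-W_j$ is at most $2\rho_k\sigma\|u_l-u_j\|$. Lemma 1(i), applied to the trace pairing of the spectral and nuclear norms, gives
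$$\Big|\sum_{j=i}^{k-1}\mathrm{tr}\,X_j(W_{j+1}-W_j)\Big|\le2\pi\mu\rho_k^2\sigma^2\le32\varepsilon\rho_k^2\sigma^2.\tag6$$

First take $w=\sum d_j$ with $d_j\in\mathcal N_j$. Then $w_j-w_{j+1}=d_j$ and $u_k=0$. Using (5) and (6) with $\bar u=u_k$, we get $\|u_i\|^2\le(1+32\varepsilon\rho_k^2)\sigma^2$. Thus $\rho_k^2\le1+32\varepsilon\rho_k^2$, which proves (4).

Now take any $w\in\mathcal S_i$ and let $\bar u=u_i$. The sum in (5) equals the sum in (6) plus $2\sum_j(X_ju_i)^T(u_{j+1}-u_j)$. By Lemma 1(ii), this additional term has modulus at most $2\mu\rho_k\sigma\|u_i\|$. Therefore
$$\|u_k\|^2\le\|u_i\|^2-(1-64\varepsilon)\sigma^2+2\mu\rho_k\sigma\|u_i\|\le\Big(1+\frac{\mu^2\rho_k^2}{1-64\varepsilon}\Big)\|u_i\|^2.$$
By (4), the last factor is at most $1+4\varepsilon^2+C\varepsilon^3$. Finally,
$$\|A_kw_k\|\le(1+\|y_k-y_i\|)\|u_k\|\le\big(1+2\sqrt{\delta(i,k)}\big)\|u_k\|.\qquad\square$$

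**Theorem 1.** *Assume A1–A3 and put $\delta=h^2/\max(1-h,2\gamma)$. For all admissible $z_k$ and all $\Delta$, the growth factor of Algorithm 1 satisfies*
$$\ln g\le\frac2{\pi^2}\,\delta\Lambda^2+C(1+\delta\Lambda^{3/2}).$$

**Proof.** We first show that
$$\sum_k\|A_ks_k\|^2\le\delta.\tag7$$
Put $\sigma=\|A_ks_k\|$. The number $\lambda_k$ lies between $0$ and $v_k^Tf_k/v_k^Tv_k$, so $\lambda_kv_k^Tf_k\ge\sigma^2$. Hence (1) gives
$$\|f_{k+1}\|^2\le\|f_k\|^2-2\gamma\sigma^2.$$
We also have $\|f_k+A_ks_k\|\le r$, where $r=(\|f_k\|^2-\sigma^2)^{1/2}$. By A2 and A3, $\|f_{k+1}\|\le r+\sigma^2/2$. If $h<1$, then $r\le h-\sigma^2/2$, and so
$$\|f_{k+1}\|^2\le r^2+\sigma^2(r+\sigma^2/4)\le\|f_k\|^2-(1-h)\sigma^2.\tag8$$
Summing the better of the two estimates and using $\|f_1\|\le h$ proves (7).

Take $m=\lceil N\rceil$, $\ell=\ell(m)$ and $\varepsilon=\ell^{-1/2}/100$. Given $k>1$, choose successively $1=k_0<k_1<\dots<k_J=k$, making each interval as long as the hypotheses of Lemma 2 permit. Every interval except the last either has length $m$ or satisfies $\ell^2\delta(k_{\nu-1},k_\nu)>\varepsilon^2$. Since $n/m\le1+h^2\le1+\delta$, it follows from (7) that
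$$J\le2+\delta+\ell^2\delta/\varepsilon^2.$$
Lemma 2 and the Cauchy–Schwarz inequality now give
$$\ln\|A_kH_k^TA_1^{-1}\|\le J(2\varepsilon^2+C\varepsilon^3)+2\sqrt{J\delta}\le2\ell^2\delta+C(1+\delta\ell^{3/2}).$$
It remains to use $\ell\le4+\Lambda/\pi$ and $\Lambda\ge\ln2$. □

## 3 A lower bound

The example has two interleaved groups of variables. The iterates move in the first group. This motion changes the inner product in the second group, and the changes amplify the last search vector by a fixed factor in each of $J$ blocks.

Let $q=m^{-1/2}(1,\dots,1)^T\in R^m$. Let $K_0$ be the $m\times m$ matrix with zero diagonal and off-diagonal entries $1/(\pi(j-l))$. It is a Toeplitz matrix whose symbol has modulus $|1-u/\pi|$ on $(0,2\pi)$, so $\|K_0\|\le1$. This is Hilbert's inequality. Put
$$K=(I-qq^T)K_0(I-qq^T),\qquad d_j=m^{-1/2}\sum_{l\le j}K_{jl},\qquad\omega=q^Td.$$
The matrix $K$ is skew-symmetric, $\|K\|\le1$ and $Kq=0$. The difference $K_0-K=qq^TK_0+(I-qq^T)K_0qq^T$ has Frobenius norm at most $\sqrt2$. Hence $\omega=m^{-1}\sum_{l<j}K_{jl}$ differs by at most $1$ from $m^{-1}\sum_{l<j}(K_0)_{jl}=\pi^{-1}\sum_{j=2}^m1/j$. Thus
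$$|\omega-\pi^{-1}\ln m|\le2.\tag9$$

Choose $0<t\le1$, $0\le\tau\le1$, $b_*\ge0$, and integers $J\ge1$ and $n\ge2Jm+2$. Put $\eta=t/(2\omega)$, and take $m$ so large that $0<\eta\le1/16$.

Write $x=(\zeta,x')$ and $x'=(r,\xi)$. Here $\zeta$ is a scalar and $r$ consists of blocks $r^1,\dots,r^J\in R^m$. The vector $\xi$ consists of blocks $\xi^1,\dots,\xi^J\in R^m$, of $n-2Jm-2$ spare entries, and of a last entry $\xi_*$. The coordinates are numbered in the order
$$\zeta,\ r^1_1,\ \xi^1_1,\ r^1_2,\ \xi^1_2,\ \dots,\ r^J_m,\ \xi^J_m,\ \text{spare entries},\ \xi_* .$$

In the space of $\xi$, let $e_*$ be the last coordinate vector and let $E_\nu$ embed $R^m$ as the $\nu$-th block. Define unit vectors
$$o_2=E_1q,\qquad o_{\nu+1}=\frac{o_\nu-tE_\nu q}{\sqrt{1+t^2}}\quad(2\le\nu\le J).$$
The vector $o_\nu$ is supported on the blocks preceding the $\nu$-th. For $a=(a^1,\dots,a^J)$ with all $a^\nu\perp q$ and $\|a\|\le1/4$, put
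$$U(a)=\sum_{\nu=2}^JE_\nu a^\nu o_\nu^T,\qquad M(a)=\big(I+2U(a)+2U(a)^T\big)^{1/2}+\tau E_1a^1e_*^T.$$

Fix a smooth function $\chi_0:R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. With $\varrho=\|(a,\xi)\|$, define
$$\chi=\chi_0\Big(\frac{\ln(\varrho/\eta)}{\ln(1/\eta)}\Big),\qquad\psi(a,\xi)=\chi\cdot(M(a)-I)\xi .$$
Thus $\chi=1$ for $\varrho\le\eta^{3/4}$, and we set $\psi=0$ for $\varrho\ge\sqrt\eta$.

Let $b$ be the vector in the space of $x'$ with $r=(\eta q,\dots,\eta q)$ and $\xi=b_*e_*$. The starting point is $x_1=0$, and the system is
$$f(x)=\begin{pmatrix}t^{-2}\zeta-t^{-1}b^Tx'/\|b\|-t\|b\|\\[2pt] x'-b+(0,\psi(a,\xi))\end{pmatrix},\qquad a^\nu=Kr^\nu.\tag{10}$$

We first study the *formal cycle*. By this we mean $n$ steps of Algorithm 1 with $z_k=e_k$ for $k>1$ and $\lambda_k=v_k^Tf_k/v_k^Tv_k$, in which zero steps are allowed and no tests are made.

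**Lemma 3.** *The mapping (10) is infinitely differentiable and satisfies $\|f(0)\|^2=(1+t^2)(J\eta^2+b_*^2)$. On the whole space,*
$$\|A(x)-A(0)\|\le C\sqrt\eta,\qquad\|D^2f(x)\|\le1+\frac C{\ln(1/\eta)}.$$
*Moreover, $\|A^{-1}(0)\|\le1+t$, and for $t=1$ the extreme singular values of $A(0)$ are $(\sqrt5\pm1)/2$.*

*In the formal cycle, $z_1$ is a nonzero multiple of $e_1$, and*
$$p_k^T\nabla^2F(x)p_k=\|v_k\|^2\qquad\text{for }x\in[y_k,y_{k+1}],\ 1\le k\le n,\tag{11}$$
$$g\ge\|v_n\|\ge\frac{\tau t}2(1+t^2)^{(J-1)/2},\qquad\|f(y_{n+1})\|^2=b_*^2\big(1-\|v_n\|^{-2}\big).\tag{12}$$
*If $\tau=0$, then $\|v_n\|=1$.*

**Proof.** Let $\mathcal W$ be the span of $e_*,E_1q,\dots,E_Jq$. The matrices $U(a)$ and $U(a)+\tau E_1a^1e_*^T$ map $\mathcal W$ into $\mathcal W^\perp$, vanish on $\mathcal W^\perp$, and have Frobenius norm at most $\|a\|$. Hence both $U+U^T$ and
$$Q(a)=U(a)+U(a)^T+\tau E_1a^1e_*^T$$
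have norm at most $\|a\|$. In particular, the square root in $M(a)$ is given by the binomial series.

The quadratic part of $\varphi=(M(a)-I)\xi$ is $Q(a)\xi$. Its second derivative has norm at most $1$, because
$$\|Q(a)\tilde\xi+Q(\tilde a)\xi\|\le\|(a,\xi)\|\,\|(\tilde a,\tilde\xi)\|.$$
For $j\ge2$, the term of degree $j+1$ has second derivative of norm at most $(j+1)j2^j\varrho^{j-1}$. Thus, for $\varrho\le1/4$,
$$\|\varphi\|\le C\varrho^2,\qquad\|D\varphi\|\le C\varrho,\qquad\|D^2\varphi\|\le1+C\varrho.$$
Also $\|D^j\chi\|\le C\varrho^{-j}/\ln(1/\eta)$ for $j=1,2$. The product rule and $\|K\|\le1$ give the two global bounds.

The matrix $A^{-1}(0)$ is orthogonally similar to the direct sum of $\begin{pmatrix}t^2&t\\0&1\end{pmatrix}$ and an identity matrix. This gives the assertions about $A(0)$.

Since $f(0)=(-t\|b\|,-b)$, we get the stated value of $\|f(0)\|$ and $z_1=-t^{-1}\|b\|e_1$. The first step solves the first equation and leaves $x'=0$. By (3), all later search vectors preserve that equation. The rest of the cycle is therefore the cycle with coordinate vectors $z_k$ for the remaining equations in the variable $x'$. We omit $\zeta$ from now on.

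We claim that, before the last step, the search vectors are the coordinate vectors, the step for $r^\nu_j$ sets this entry to $\eta/\sqrt m$, and the steps for the entries of $\xi$ are zero. We argue by induction.

While block $\nu$ is processed, we have $\xi=0$, the earlier blocks of $r$ equal $\eta q$, and the later ones vanish. Since $Kq=0$, only $a^\nu$ can be nonzero, and $\|a\|\le\eta$. The residual is $(r-b_r,-b_*e_*)$, where $b_r=(\eta q,\dots,\eta q)$. The Jacobian matrix is $\mathrm{diag}(I,M(a))$. Hence the step for $r^\nu_j$ is as claimed, and its row $v_k^TA_k$ is a coordinate vector.

Let $e$ be the coordinate vector of $\xi^\nu_j$. Its step is zero because $e_*^TM(a)e=0$. At this step $a^\nu_j=\eta d_j$, and the $\xi$-part of the row $v_k^TA_k$ is
$$e^TM^TM=\begin{cases}e^T+\tau\eta d_je_*^T,&\nu=1,\\ e^T+2\eta d_jo_\nu^T,&\nu\ge2.\end{cases}\tag{13}$$
Its $r$-part is zero. For a spare entry we have $a=0$, so the step is zero and the row is a coordinate vector.

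Each of these rows vanishes on all later coordinate vectors, except possibly the last one. By (3), the next coordinate vector lies in $\mathcal S_{k+1}$ unless it is the last one. It is then fixed by $H_{k+1}^T$, which proves the claim.

The last search vector is annihilated by all the preceding rows. It therefore has the form $(0,w)$, where $w_*=1$, the spare entries vanish, and
$$w^1=-\tau\eta d,\qquad w^\nu=-2\eta(o_\nu^Tw)d\quad(\nu\ge2).$$
Since $2\eta q^Td=t$, we obtain
$$|o_2^Tw|=\tau t/2,\qquad o_{\nu+1}^Tw=\sqrt{1+t^2}\,o_\nu^Tw .$$
For $\tau=0$, the same equations give $w=e_*$.

Along the last search line, $a=0$ and $\psi=0$. Hence $v_n=(0,w)$, and the last step removes from the residual $-b_*e_*$ its projection on $w$. In the full space, $A_1^{-1}e_n-e_n$ is a multiple of $e_1$, so $A_nH_n^TA_1^{-1}e_n=v_n$. This proves (12).

Finally, $f$ is affine along the first and last search lines and along those for the entries of $r$. All other steps are zero. They occur at points where every nonlinear component of $f$ vanishes, so that $\nabla^2F=A^TA$ there. This proves (11). □

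Step 3 of Algorithm 1 does not allow zero steps. They can be removed by a perturbation.

**Lemma 4.** *The mapping (10) has smooth, compactly supported perturbations, arbitrarily small in the $C^2$ norm, for which the formal cycle is a cycle of Algorithm 1 without backtracking, provided that $\Delta$ is large. The iterates and matrices of this cycle are arbitrarily close to those of the unperturbed formal cycle.*

**Proof.** We use only perturbations that vanish near $y_1$, so $z_1$ is unchanged. For $k>1$, the vector $p_k-e_k$ lies in the span of $e_1,\dots,e_{k-1}$. Hence $p_k\ne0$. The matrices $A_k$ in Lemma 3 are nonsingular, so the formal cycle is defined for small perturbations and depends continuously on them.

By (11) and $\gamma<1/2$, all sufficiently small perturbations satisfy
$$p_k^T\nabla^2F(x)p_k<2(1-\gamma)\|v_k\|^2\qquad\text{on }[y_k,y_{k+1}].$$
By Taylor's formula, this implies (1).

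Let $k$ be the first index with $v_k^Tf_k=0$. Then $k>1$ and $F(y_1)>\dots>F(y_k)$, so $y_k$ differs from all earlier iterates. Choose a smooth, compactly supported function $\phi$ that equals $1$ near $y_k$ and $0$ near $y_1,\dots,y_{k-1}$. Add $\epsilon\phi(x)v_k$ to $f$, with $\epsilon>0$ arbitrarily small.

This leaves $y_1,\dots,y_k$ and $v_1,\dots,v_k$ unchanged and makes $v_k^Tf_k=\epsilon\|v_k\|^2\ne0$. After at most $n$ such corrections, every $z_k$ is admissible. □

**Theorem 2.** *(a) For every $\theta>0$ there is $C_\theta$ with the following property. Whenever $h>0$ and $N\ge C_\theta$, some system satisfying A1–A3 with these $n$ and $h$ has*
$$\ln g\ge\Big(\frac2{\pi^2}-\theta\Big)h^2\Lambda^2-C_\theta.$$

*(b) Whenever $h>0$ and $N\ge C$, some such system with $\kappa\le3$ has $\ln g\ge ch^2\Lambda^2-C$.*

*In both cases $f$ is infinitely differentiable, A3 holds on the whole space, $z_k=e_k$ for $k>1$, $\Delta$ is large, and no backtracking occurs.*

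**Proof.** Fix $t$ and use (10) with
$$\tau=1,\qquad b_*=0,\qquad m=\Big\lfloor\frac N{\ln^3N}\Big\rfloor,\qquad J=\Big\lfloor\frac{h^2}{(1+t)^6\eta^2}\Big\rfloor .$$
As $N\to\infty$, (9) gives $\omega\sim\Lambda/\pi$, $\eta\to0$ and $Jm=O(n/\ln N)$, uniformly in $h$. Hence $n\ge2Jm+2$ for large $N$.

Suppose that $J\ge1$. By Lemma 3, A1–A3 hold on the whole space with constants such that, for large $N$,
$$\frac{\overline L\|f(0)\|}{\underline A^2}\le(1+o(1))(1+t)^2\sqrt{1+t^2}\,\eta\sqrt J\le(1+o(1))\frac{\sqrt{1+t^2}}{1+t}\,h<h.$$
By (12), the formal cycle satisfies
$$\ln g\ge\frac{2\ln(1+t^2)}{t^2(1+t)^6}\,h^2\omega^2+\ln\frac t4 .$$
Lemma 4 gives a cycle of Algorithm 1 with an arbitrarily small loss in this estimate. If $J=0$, the right-hand side is negative, and $f(x)=x$ with a small nonzero starting point suffices.

Taking $t$ small proves (a). Taking $t=1$ proves (b), because $(\sqrt5+1)/(\sqrt5-1)<3$. □

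Theorems 1 and 2 together give (2). The same construction shows that the growth can determine the outcome of a cycle.

**Theorem 3.** *Fix $h>0$, let $n$ be sufficiently large, and let $\theta>0$. There are smooth mappings $f,\tilde f:R^n\to R^n$ with the following properties.*

*(a) Both satisfy A1–A3 on the whole space with $x_1=0$, $\underline A=0.6$, $\overline A=1.7$, $\overline L=1.1$ and the given $h$.*

*(b) The difference $f-\tilde f$ and its first two derivatives are bounded everywhere by $\exp(-ch^2\ln^2n)$.*

*(c) With $z_k=e_k$ for $k>1$ and large $\Delta$, Algorithm 1 returns, without backtracking, points $x_2$ and $\tilde x_2$ such that*
$$\|f(x_2)\|\le\theta\|f(0)\|,\qquad\|\tilde f(\tilde x_2)\|>\tfrac12\|\tilde f(0)\|.$$

*(d) For each mapping, one Newton step from $0$ leaves at most the fraction $\theta$ of the residual norm.*

**Proof.** Use (10) with
$$t=1,\qquad m=\lfloor\sqrt n\rfloor,\qquad J=\lfloor h^2/(100\eta^2)\rfloor,\qquad b_*^2=4J\eta^2.$$
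By (9), $J\sim h^2\ln^2n/(100\pi^2)$. Take $\tau=0$ for $f$ and $\tau=2^{(5-J)/2}$ for $\tilde f$.

Both squared initial residual norms equal $10J\eta^2\le h^2/10$. Since $1.1/(0.36\sqrt{10})<1$, Lemma 3 gives (a) with strict inequalities. The difference of the two mappings is $\tau\chi\xi_*E_1a^1$. Its $C^2$ norm is at most $C\tau$, which gives (b).

By Lemma 3, the formal cycle solves $f(x)=0$ exactly. For $\tilde f$, (12) gives $\|v_n\|\ge2$, so the final squared residual norm is at least $3J\eta^2=0.3\|\tilde f(0)\|^2$.

For either mapping, the Newton step solves the first equation and gives $x'=b$. There $a=0$ and $\psi=0$, so this point is an exact solution. It remains to apply Lemma 4 to both mappings, with sufficiently small perturbations. □

Since $h$ can be arbitrarily small, Theorem 3 also excludes any estimate $\|f(x_2)\|\le C(\kappa)h\|f(x_1)\|$ with $C(\kappa)$ independent of $n$.

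## 4 Other versions of the algorithm

Two simplifications of Algorithm 1 are suggested in [7]. They have opposite effects on the growth factor.

The first is to keep the most recent Jacobian matrix for several minor iterations. Suppose that it is evaluated at $n'$ iterates of the cycle, including $y_1$, and that all accepted steps satisfy (1). Merge the minor iterations that use the same evaluation into one stage.

Within a stage, the steps are mutually orthogonal for the norm $\|A_k\cdot\|$. The product of the projectors is again an orthogonal projector, and $\|A_kH_k^TA_1^{-1}\|$ cannot increase. The proof of Lemma 2 did not use the dimension of $\mathcal N_k$, so it applies to the stages. Hence Theorem 1 holds with $n'$ in place of $n$ and with $\delta=h^2/(2\gamma)$. For $n'=1$ we have $g=1$.

The second simplification replaces (1), for $k>1$, by
$$F(y_k-\lambda_kp_k)\le F(y_k).\tag{14}$$
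If $h<1$, then (8) still holds, and so does Theorem 1 with $\delta=h^2/(1-h)$. For sufficiently large fixed $h$, the growth can be exponential.

**Theorem 4.** *There are absolute constants $h_0,\kappa_0$ with the following property. Let $n\ge4$ and $\gamma\le1/12$. Suppose either that (14) is used for $k>1$, or that (1) is used with $\gamma\le1/n$. Then there are a smooth system satisfying A1–A3 on the whole space with $h\le h_0$ and $\kappa\le\kappa_0$, and admissible vectors $z_k$, such that for large $\Delta$ no backtracking occurs and*
$$\|H_{n-1}\|\ge2^{n-4}.$$

**Proof.** Put $\rho=1-2/n$, so that $\rho^n\ge1/16$. We prescribe the iterates
$$y_k=\rho^k(e_k+2e_{k+1})\quad(2\le k<n),\qquad y_1=e_1+y_2,\qquad y_n=\rho^ne_n,\qquad y_{n+1}=0,$$
and put $d_k=y_k-y_{k+1}$. For $k\le n$, the first $k-1$ entries of $y_k$ and $d_k$ vanish, and their common $k$-th entry is at least $1/16$. In particular, the iterates are at least $1/16$ apart.

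Let $T_k$ be the matrix that fixes $e_j$ for $j\ne k$ and maps $d_k$ to $\|y_k\|e_k$. Let $R_k(s)$, $0\le s\le1$, be the plane rotation through the fraction $s$ of the angle from $e_k$ to $y_k$. Put
$$M_k(s)=R_k(s)\big(I+s(T_k-I)\big).$$
The second factor differs from $I$ only in column $k$. This column has bounded norm, and its diagonal entry is at least $1$. Hence $M_k(s)$, its inverse and its first two derivatives are bounded by an absolute constant.

Let $D\ge1$. In the ball $\|x-y_k\|<1/32$, $1\le k\le n$, define
$$f(x)=y_k+M_k(s(x))(x-y_k),\qquad s(x)=\chi_0\Big(1+\frac{\ln(32\|x-y_k\|)}D\Big),$$
with $s(y_k)=1$. Outside these disjoint balls put $f(x)=x$.

The mapping $f$ is smooth, and in the $k$-th ball $\|A(x)-M_k(s(x))\|\le C/D$. The function $s$ is constant for $\|x-y_k\|\le e^{-D}/32$, so $\|D^2f\|\le Ce^D$. For a sufficiently large absolute constant $D$, assumptions A1–A3 therefore hold everywhere with absolute constants. Also $\|f(y_1)\|^2\le6$.

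By construction, $f_k=y_k$ and $A_k=M_k(1)$. Thus $A_kd_k=y_k$, and $A_k^Ty_k$ is a positive multiple of $e_k$. In particular, $z_1$ is a multiple of $d_1=e_1$, and the first trial point is $y_2$.

Take $z_k=d_k$ for $k>1$. By induction and (3), $\mathcal S_k$ is the span of $e_k,\dots,e_n$. Hence $p_k=d_k$, $v_k=y_k$, $\alpha_k=1$, and the first trial point of step $k$ is $y_{k+1}$.

Condition (1) for these trial points reads $\|y_{k+1}\|^2\le(1-2\gamma)\|y_k\|^2$. The ratio $\|y_{k+1}\|^2/\|y_k\|^2$ is at most $5/6$ for $k=1$ and at most $1-2/n$ for $k>1$. Hence all these points are accepted under either hypothesis.

Finally, let $u=\sum_j(-2)^{-j}e_j$. It is orthogonal to $y_2,\dots,y_{n-1}$, and hence to $p_2,\dots,p_{n-2}$. Since $e_2\in\mathcal S_2$, the difference $e_2-H_{n-1}^Te_2$ lies in the span of these search vectors. Therefore $u^TH_{n-1}^Te_2=1/4$.

The vector $H_{n-1}^Te_2$ lies in the span of $e_{n-1}$ and $e_n$, and the projection of $u$ on that span has norm at most $2^{2-n}$. Thus $\|H_{n-1}^Te_2\|\ge2^{n-4}$. □

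The exponential order cannot be exceeded, because $g\le\kappa^{n-1}$ in every version. With the value $\gamma=10^{-4}$ suggested in [7], Theorem 4 applies to Algorithm 1 itself for all $4\le n\le10^4$.

Table 1 collects the results for fixed $h>0$, $\kappa\ge3$ and $0<\gamma\le1/12$, as $n\to\infty$. The names `nl_iqr1` and `nl_iqr2` are those of the codes tested in [7].

| Version | Worst value of $\ln g$ |
|---|---|
| One Jacobian matrix per cycle (`nl_iqr2`) | $0$ |
| $n'\ge2$ Jacobian matrices per cycle, condition (1) | $O(\ln^2n')$ |
| Algorithm 1 (`nl_iqr1`) | $\Theta(\ln^2n)$ |
| Condition (14), $h<1$ | $\Theta(\ln^2n)$ |
| Condition (14), $h\ge h_0$, $\kappa\ge\kappa_0$ | $\Theta(n)$ |

Table 1 – worst-case growth in one cycle

These are worst-case results in exact arithmetic, and they do not contradict global convergence. Two questions remain open. For fixed $h$, the leading constants in (2) differ by the factor $\max(1-h,2\gamma)$, so the exact constant is determined only as $h\to0$. Under (14), the threshold value of $h$ for exponential growth is known only to lie between $1$ and $h_0$.

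## References

[1] Abaffy, J., Galántai, A., Spedicato, E., *The local convergence of ABS methods for nonlinear algebraic equations,* Numer. Math., Vol. 51, pp. 429–439, 1987.

[2] Angelos, J.R., Cowen, C.C., Narayan, S.K., *Triangular truncation and finding the norm of a Hadamard multiplier,* Linear Algebra Appl., Vol. 170, pp. 117–135, 1992.

[3] Combettes, P.L., Vũ, B.C., *Variable metric quasi-Fejér monotonicity,* Nonlinear Anal., Vol. 78, pp. 17–31, 2013.

[4] Deng, N., Spedicato, E., Zhu, M., *A local convergence theorem for nonlinear ABS algorithms,* Comp. Appl. Math., Vol. 13, No. 1, pp. 49–59, 1994.

[5] Galántai, A., Spedicato, E., *ABS methods for nonlinear systems of algebraic equations,* Report DMSIA No. 5, University of Bergamo, 2007.

[6] Gratton, S., Simon, E., Titley-Peloquin, D., Toint, Ph., *Exploiting variable precision in GMRES,* arXiv:1907.10550, 2019.

[7] Lukšan, L., Spedicato, E., *A globally convergent nonlinear ABS algorithm,* preprint.

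[8] Oswald, P., *On the convergence rate of SOR: a worst case estimate,* Computing, Vol. 52, pp. 245–255, 1994.

[9] Young, L.C., *An inequality of the Hölder type, connected with Stieltjes integration,* Acta Math., Vol. 67, pp. 251–282, 1936.
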